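\documentclass[10pt]{article}
\usepackage[a4paper,left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}_{\mathrm{LD}}}
\newcommand{\Hn}{\mathbb{H}^n}
\newcommand{\Hpp}{\mathbb{H}^n_{++}}
\newcommand{\tE}{\tilde E}
\newcommand{\BLD}{\langle\!\langle \tE\rangle\!\rangle_r}
\newcommand{\RBLD}{\{\!\!\{\tE\}\!\!\}_r}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimise}{minimise}

\title{An Elementary Proof of the Optimality of the\\ Bregman Log Determinant Truncation}
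\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bock and Andersen showed how to find, for a Hermitian positive definite matrix $I+\tE$, a nearest positive definite matrix $I+W$ with $\rank W\le r$ in the Bregman log determinant divergence. A solution retains the $r$ eigenpairs of $\tE$ whose eigenvalues $\theta$ have the largest values of $\theta-\log(1+\theta)$. Their proof relies on a trace rearrangement inequality to align the eigenvectors of the two matrices. We give a proof that needs no alignment. It charges a fixed price for each non-zero eigenvalue of $W$ and sums one scalar inequality, using only the spectral theorem and $\log t\le t-1$. The matrices may be complex, $\tE$ and $W$ may be indefinite, and eigenvalues may be repeated. The same inequality identifies all minimisers, and the argument also applies when the arguments of the divergence are exchanged.
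\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Bregman log determinant divergence, low-rank approximation, preconditioner, rank penalty.}

\section{Introduction}

Let $\Hn$ be the space of Hermitian matrices of order $n$ and $\Hpp$ the subset of positive definite ones. Consider a linear system
\[
Sx=b,\qquad S\in\Hpp,
\]
for which an invertible matrix $Q$ with $QQ^*\approx S$ is available, such as an incomplete Cholesky factor. The scaled error $\tE=Q^{-1}SQ^{-*}-I$ is Hermitian and may have eigenvalues of both signs. Bock and Andersen \cite{BA} correct the factorisation by a term of low rank, which gives preconditioners
\begin{equation}\label{eq:P}
P=Q(I+W)Q^*\in\Hpp,\qquad W\in\Hn,\qquad \rank W\le r.
\end{equation}
They choose $W$ by means of the following measure of nearness.

\begin{definition}
For $X,Y\in\Hpp$, the \emph{Bregman log determinant divergence} is
\[
\D(X,Y)=\trace(XY^{-1})-\log\det(XY^{-1})-n.
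\]
\end{definition}

Since $SP^{-1}=Q(I+\tE)(I+W)^{-1}Q^{-1}$, and similarity preserves the trace and the determinant, we have
\begin{equation}\label{eq:invariance}
\D(S,P)=\D(I+\tE,I+W).
\end{equation}
The main theorem of \cite{BA}, Theorem~1 there, states that this quantity is minimised over \eqref{eq:P} by the \emph{Bregman log determinant (BLD) truncation} of $\tE$. This truncation keeps the $r$ eigenvalues at which
\[
\gamma(x)=x-\log(1+x)
\]
is largest, together with their eigenvectors. It can differ from a truncated singular value decomposition (TSVD), which ranks the eigenvalues by $|x|$.

Our contribution is a simpler proof of this theorem, under the same hypotheses. The obstacle in any proof is that a competitor $W$ need not share eigenvectors with $\tE$. We avoid it by adding a multiple of $\rank W$ to the divergence. The penalised divergence is a weighted sum over pairs of eigenvalues, one from each matrix, and each summand has a lower bound that does not involve the eigenvalue of $W$. When these bounds are summed, the eigenvectors drop out as well.

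Section~\ref{sec:approximation} contains the complete proof. The minimisers are described in Section~\ref{sec:minimisers}, and the reversed divergence is treated in Section~\ref{sec:reverse}. Section~\ref{sec:preconditioner} returns to the preconditioners, and Section~\ref{sec:summary} gives a summary.

\subsection{Related work}

The proof in \cite{BA}, like that of the positive semi-definite case in \cite{BA0}, has two stages. The first quotes from \cite{BT} the trace rearrangement inequality
\begin{equation}\label{eq:rearrangement}
\trace(AB)\ge\sum_{i=1}^n a_i\,b_{n+1-i},
\end{equation}
where $A,B\in\Hpp$ have eigenvalues $a_1\ge\dots\ge a_n$ and $b_1\ge\dots\ge b_n$. This reduces the problem to one about vectors of eigenvalues, which is solved in the second stage. The matrix content of that proof lies in \eqref{eq:rearrangement}. The usual derivations of \eqref{eq:rearrangement} expand the trace using a bistochastic matrix, and then apply either Birkhoff's theorem and the scalar rearrangement inequality, or summation by parts and a bound on each partial sum. We keep the expansion and need none of the subsequent steps.

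Later work develops the first stage in greater generality. For real matrices, Berglund and Johansson \cite[Theorem~2]{BJ} show that a log determinant nearness problem with eigenvalue constraints, if it has a minimiser, has one with the same eigenvectors as the data. Wang \cite[Theorem~3.3 and Proposition~4.1]{Wang} obtains such a reduction for a large class of invariant divergences, using a Lie-theoretic form of \eqref{eq:rearrangement}. These results cover many constraints besides the rank, and we do not reprove them. Related optimality results occur in statistics. Extreme components analysis \cite{WAW} selects a mixture of large and small eigenvalues by maximum likelihood, and Spantini et al.\ \cite{Spantini} find optimal negative semi-definite low-rank updates of a covariance matrix.

The ingredients of our proof are known. The expansion \eqref{eq:expansion} is given by Kulis, Sustik and Dhillon \cite[Corollary~2]{KSD}. It also appears in \cite{BA}, where it is specialised to a common eigenbasis in order to find the candidate solution. Summing a scalar inequality over pairs of eigenvectors is the classical way to prove Klein's inequality \cite{Carlen}. A threshold is the standard dual variable for sums of largest eigenvalues, as in Ky Fan's maximum principle \cite{Fan,OW}, and the link between rank penalties and hard thresholding is familiar from least-squares problems \cite{MHT}. What we add is the observation that placing the penalty inside the expansion proves the theorem in one step. We are not aware of an earlier proof of the theorem along these lines.

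\section{The approximation problem}\label{sec:approximation}

Fix an integer $0\le r<n$ and a matrix $\tE\in\Hn$ with $I+\tE\in\Hpp$. The problem is
\begin{equation}\label{eq:problem}
\minimise_{W\in\Hn}\quad \D(I+\tE,I+W)
\qquad\text{s.t.}\quad I+W\in\Hpp,\quad \rank W\le r.
\end{equation}
For a feasible $W$, take eigendecompositions in orthonormal bases,
\[
\tE=\sum_{j=1}^n\theta_jv_jv_j^*,\qquad W=\sum_{i=1}^n\lambda_iu_iu_i^*,\qquad \theta_j,\lambda_i>-1,
\]
and put $T_{ij}=|u_i^*v_j|^2\ge0$. Every row and every column of $T$ sums to one, because it lists the squared moduli of the coordinates of a unit vector in an orthonormal basis. For $x,y>-1$, let
\[
d(x,y)=\frac{1+x}{1+y}-\log\frac{1+x}{1+y}-1.
\]
Then $d(x,0)=\gamma(x)$. Since $\log t\le t-1$, with equality only at $t=1$, we also have $d(x,y)\ge0$, with equality exactly when $x=y$.

The three terms of the divergence are
\begin{align*}
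\trace\big((I+\tE)(I+W)^{-1}\big)&=\sum_{i,j}T_{ij}\,\frac{1+\theta_j}{1+\lambda_i},\\
\log\det\big((I+\tE)(I+W)^{-1}\big)&=\sum_j\log(1+\theta_j)-\sum_i\log(1+\lambda_i)=\sum_{i,j}T_{ij}\log\frac{1+\theta_j}{1+\lambda_i},
\end{align*}
and $n=\sum_{i,j}T_{ij}$. Hence
\begin{equation}\label{eq:expansion}
\D(I+\tE,I+W)=\sum_{i,j}T_{ij}\,d(\theta_j,\lambda_i).
\end{equation}

\begin{definition}[BLD truncation \cite{BA}]\label{def:BLD}
Number the eigenpairs of $\tE$ so that $\gamma(\theta_1)\ge\dots\ge\gamma(\theta_n)$. A \emph{BLD truncation} of order $r$ is
\[
\BLD=\sum_{j=1}^r\theta_jv_jv_j^*.
\]
Any orthonormal eigenbasis and any way of breaking ties are allowed.
\end{definition}

We use this numbering until Section~\ref{sec:reverse}. A small case shows why rotating the eigenvectors cannot help.

\begin{example}[Two dimensions]
Let $\tE=\diag(-0.5,\,0.6)$ and $r=1$. A TSVD keeps $0.6$. The BLD truncation keeps $-0.5$, since $\gamma(-0.5)\approx0.193$ exceeds $\gamma(0.6)\approx0.130$. Every feasible $W$ has a zero eigenvalue, say $\lambda_2$. The terms of \eqref{eq:expansion} with $i=2$ contribute $T_{21}\gamma(-0.5)+T_{22}\gamma(0.6)$, which is a convex combination and so is at least $\gamma(0.6)$. The other terms are non-negative, and the BLD truncation attains the value $\gamma(0.6)$.
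\end{example}

In general, a single threshold accounts for all the zero eigenvalues of $W$ at once.

\begin{theorem}[{\cite[Theorem~1]{BA}}]\label{thm:main}
Let $\tE\in\Hn$ with $I+\tE\in\Hpp$, and let $0\le r<n$. Every BLD truncation $\BLD$ is a minimiser of \eqref{eq:problem}, and the minimum is $\sum_{j>r}\gamma(\theta_j)$.
\end{theorem}

\begin{proof}
The truncation has rank at most $r$ and its eigenvalues exceed $-1$, so it is feasible. By \eqref{eq:expansion} with $u_i=v_i$, its objective value is $\sum_{j>r}\gamma(\theta_j)$.

Let $W$ be feasible and set $\tau=\gamma(\theta_{r+1})\ge0$. For all $i$ and $j$,
\begin{equation}\label{eq:scalar}
d(\theta_j,\lambda_i)+\tau\,\mathbf{1}_{\{\lambda_i\ne0\}}\ \ge\ \min\{\gamma(\theta_j),\tau\},
\end{equation}
because the left-hand side equals $\gamma(\theta_j)$ if $\lambda_i=0$ and is at least $\tau$ otherwise. Multiply by $T_{ij}$ and sum over $i$ and $j$. By \eqref{eq:expansion} and the unit row and column sums of $T$,
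\begin{equation}\label{eq:summed}
\D(I+\tE,I+W)+\tau\rank W\ \ge\ \sum_{j=1}^n\min\{\gamma(\theta_j),\tau\}\ =\ \tau r+\sum_{j>r}\gamma(\theta_j).
\end{equation}
Since $\tau\rank W\le\tau r$, the objective value of $W$ is at least $\sum_{j>r}\gamma(\theta_j)$.
\end{proof}

This completes the proof of the main theorem. The rest of the paper draws consequences from it.

\subsection{On the set of minimisers}\label{sec:minimisers}

The case of equality in \eqref{eq:scalar} gives a converse.

\begin{proposition}\label{prop:converse}
Under the hypotheses of Theorem~\ref{thm:main}, every minimiser of \eqref{eq:problem} is a BLD truncation of order $r$. If $r\ge1$ and $\gamma(\theta_r)>\gamma(\theta_{r+1})$, the minimiser is unique.
\end{proposition}

\begin{proof}
Let $W$ be a minimiser and let $k=\rank W$. The left-hand side of \eqref{eq:summed} is then at most the right-hand side, so \eqref{eq:scalar} is an equality whenever $T_{ij}>0$. If also $\lambda_i\ne0$, this forces $d(\theta_j,\lambda_i)=0$, that is, $\theta_j=\lambda_i$. Expanding $u_i$ in the basis $(v_j)$ gives $\tE u_i=\lambda_iu_i$ for each $i$ with $\lambda_i\ne0$.

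Extend these $k$ vectors to an orthonormal eigenbasis of $\tE$. Then $W$ consists of $k$ terms of an eigendecomposition of $\tE$, and its objective value is the sum of $\gamma$ over the omitted eigenvalues. If $k<r$, every omitted eigenvalue is zero, since including a non-zero one would lower the objective. If $k=r$, no omitted eigenvalue has a larger value of $\gamma$ than a retained one, since exchanging the two would lower the objective. In both cases $W$ is a BLD truncation of order $r$.

Finally, if $\gamma(\theta_r)>\gamma(\theta_{r+1})$, every BLD truncation retains exactly the full eigenspaces on which $\gamma(\theta)>\gamma(\theta_{r+1})$, so they all coincide.
\end{proof}

\subsection{On the order of the arguments}\label{sec:reverse}

For the divergence taken in the opposite direction, the role of $\gamma$ is played by
\[
\nu(x)=d(0,x)=\frac1{1+x}+\log(1+x)-1.
\]
The \emph{reverse BLD truncation} $\RBLD$ of \cite{BA} is defined as in Definition~\ref{def:BLD}, with the eigenpairs numbered so that $\nu(\theta_1)\ge\dots\ge\nu(\theta_n)$.

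\begin{theorem}\label{thm:reverse}
Let $\tE\in\Hn$ with $I+\tE\in\Hpp$, and let $0\le r<n$. The minimisers of $\D(I+W,I+\tE)$ under the constraints of \eqref{eq:problem} are exactly the reverse BLD truncations of order $r$, and the minimum is $\sum_{j>r}\nu(\theta_j)$.
\end{theorem}

\begin{proof}
Exchanging the two matrices in \eqref{eq:expansion} gives
\[
\D(I+W,I+\tE)=\sum_{i,j}T_{ij}\,d(\lambda_i,\theta_j).
\]
Apart from the expansion, the proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:converse} use only that $d$ is non-negative, that $d(x,y)=0$ exactly when $x=y$, and that $d(x,0)=\gamma(x)$. The function $(x,y)\mapsto d(y,x)$ has these properties with $\nu$ in place of $\gamma$.
\end{proof}

\section{The resulting preconditioners}\label{sec:preconditioner}

We now recover the optimality of the two preconditioners of \cite[Theorems~2 and~3]{BA}.

\begin{corollary}\label{cor:preconditioner}
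Let $S\in\Hpp$, let $Q$ be invertible, let $0\le r<n$, and put $\tE=Q^{-1}SQ^{-*}-I$. Among the matrices $P$ of the form \eqref{eq:P},
\[
Q(I+\BLD)Q^*\ \text{ minimises }\ \D(S,P),\qquad
Q(I+\RBLD)Q^*\ \text{ minimises }\ \D(P,S).
\]
\end{corollary}

\begin{proof}
We have $I+\tE=Q^{-1}SQ^{-*}\in\Hpp$, and $P\in\Hpp$ if and only if $I+W\in\Hpp$. The first claim follows from \eqref{eq:invariance} and Theorem~\ref{thm:main}. The same similarity gives $\D(P,S)=\D(I+W,I+\tE)$, so the second follows from Theorem~\ref{thm:reverse}.
\end{proof}

\begin{remark}
In \cite{BA}, these two statements are written with the constraint $\rank W=r$. As $\gamma$ and $\nu$ are positive away from zero, both truncations have rank $\min\{r,\rank\tE\}$. Corollary~\ref{cor:preconditioner} therefore gives that version whenever $\rank\tE\ge r$. If $\rank\tE<r$, both preconditioners equal $S$, and the constraint must be read as $\rank W\le r$ for them to be feasible.
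\end{remark}

\section{Summary \& outlook}\label{sec:summary}

The optimality of the BLD truncation follows by summing the scalar inequality \eqref{eq:scalar} with the weights $|u_i^*v_j|^2$. No eigenvalue or trace inequality is quoted, the eigenvalues of the competitor are never ordered, and there is no reduced problem left to solve. The same inequality determines all minimisers, and the reversed divergence needs no further idea.

The argument relies on the expansion \eqref{eq:expansion}, and on the fact that the rank treats all non-zero eigenvalues alike. For general spectral constraints, the reductions of \cite{BJ,Wang} remain the natural tools. Our results concern the divergence only. How its value relates to the iteration count of the preconditioned conjugate gradient method, a question raised in \cite{BA}, is not addressed here.

\end{document}
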